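\documentclass[12pt,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,mathtools}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\eu}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\HH}{\boldsymbol{\mathsf{H}}}
\newcommand{\PP}{\boldsymbol{\mathsf{\Pi}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\BoxA}{\mathrm{Box}(A)}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\unif}{\mathsf{unif}}

\title{Exact Capacity Scaling of Amplitude-Constrained Massive MIMO Channels with Rayleigh Fading and Limited Transmitter Knowledge}
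\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the limiting capacity per antenna of the real i.i.d.\ Rayleigh fading multiple-input multiple-output channel with a common per-antenna amplitude constraint, for every amplitude and every limiting ratio $\beta=\lim n_r/n_t\in(0,\infty)$. The receiver knows the channel matrix, and the transmitter may have any $o(n_t^2)$ bits of information about it. The answer is a scalar max--min problem, which also gives the sum capacity of the uplink in which all terminals know the matrix. Its solution is unique and is a finite constellation. For $\beta\ge3$ this is Smith's scalar constellation at an effective signal-to-noise ratio. As the amplitude grows, the constellation tends to the uniform law if $\beta\ge1$. If $\beta<1$, it tends to a law of lower information dimension exactly $\beta$, which is neither discrete nor absolutely continuous. For cooperating antennas with full channel knowledge we obtain only bounds at finite amplitude. Extending McKellips' bound to all convex input spaces, we show that full knowledge adds at most half a bit per transmit antenna, and that this gain vanishes at high amplitude if and only if $\beta\ge1$.
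\end{abstract}

\section{Introduction}
Under an average power constraint, the capacity of a Rayleigh fading multiple-input multiple-output (MIMO) channel grows linearly with the number of antennas, and Telatar computed the slope \cite{telatar}. Amplifiers, however, limit the \emph{amplitude} at each antenna, and then Gaussian inputs are not available. For one antenna, Smith proved that the optimal input is a finite constellation \cite{smith}. Its size is at most quadratic in the amplitude $A$ \cite{dyps}, and a recent preprint gives the order $A^{4/3}$ \cite{li26}. Simple upper bounds on the scalar capacity are given in \cite{mckellips,tkb}.

For several antennas, Dytso, Goldenbaum, Shamai, and Poor derived bounds for general input spaces and asked for the exact scaling of the capacity as both arrays grow \cite{dgsp}. Later work identified the high-amplitude asymptote for a fixed matrix \cite{lmww,favano}, and the asymptotic capacity when only the receive array grows \cite{yc}. These results leave the capacity per antenna undetermined when both arrays grow at a fixed signal-to-noise ratio (SNR).

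A separate line of work computes the mutual information of a large random channel for a \emph{prescribed i.i.d.\ input}. The formula was predicted by the replica method \cite{tanaka,gv}. It was proved in \cite{rp} under a restriction on its phase transitions, and in \cite{bkmmz} without one. Korada and Macris had earlier bounded the capacity for binary inputs \cite{km}. The formula is the starting point of this paper. To obtain a capacity from it, we must rule out any gain from inputs that are dependent or adapted to the channel, and then solve the resulting optimization problem. When there are more transmit than receive antennas, the solution behaves quite differently from Smith's.

\subsection{Contributions and Paper Outline}
Section~\ref{sec:problem} describes the model, which has real i.i.d.\ Gaussian fading known to the receiver and $n_r/n_t\to\beta\in(0,\infty)$. In Section~\ref{sec:capacity}, Theorem~\ref{thm:main} shows that if the transmitter has $o(n_t^2)$ bits of channel information, the capacity per transmit antenna converges to
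\begin{equation}
c(A,\beta)\coloneqq\max_{U\in[-1,1]}\;\min_{s>0}\left\{I(U;\sqrt{s}\,U+Z)+\frac{\beta}{2}\log\frac{\beta A^2}{\eu s}+\frac{s}{2A^2}\right\},
\label{eq:c}
\end{equation}
where the maximum is over the law of $U$. Theorem~\ref{thm:uplink} gives the same limit for non-cooperating transmit antennas that know the channel perfectly.

Section~\ref{sec:input} studies the maximizer. It is unique and finitely supported (Theorem~\ref{thm:finite}). For $\beta<1$ and $A\to\infty$, it must equalize the braces in \eqref{eq:c} at more and more values of $s$, and it converges to a law of lower information dimension $\beta$ (Theorem~\ref{thm:high}). In that regime, the number of levels per antenna needed to approach \eqref{eq:c} has order $A^\beta$ (Proposition~\ref{prop:pam}).

Section~\ref{sec:full} treats cooperating antennas with full channel knowledge, which is the setting of \cite{dgsp}. \emph{We do not determine that capacity at finite amplitude.} We prove a new upper bound for every convex input space and every matrix (Theorem~\ref{thm:wills}). For Rayleigh fading it places the capacity per transmit antenna within half a bit of \eqref{eq:c} and is exact at high amplitude (Theorem~\ref{thm:full}). It follows that $o(n_t^2)$ cannot in general be replaced by $O(n_t^2)$ in Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} lists open questions.

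\subsection{Notation}
We abbreviate $n=n_t$ and $m=n_r$, and put $\BoxA\coloneqq[-A,A]^n$. Logarithms are natural. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The set $\cP$ consists of the probability laws on $[-1,1]$, and $\unif\in\cP$ is the uniform law. The Wasserstein distances are $W_1$ and $W_2$. The latter metrizes weak convergence on the compact set $\cP$. For $\x\in\BoxA$, we let $P_{\x}\in\cP$ be the empirical law of the entries of $\x/A$.

For $U\sim P\in\cP$ and an independent $Z\sim\mathcal N(0,1)$, we define
\begin{equation*}
I_P(s)\coloneqq I(U;\sqrt s\,U+Z),\qquad C_{\mathsf S}(s)\coloneqq\max_{P\in\cP}I_P(s).
\end{equation*}
The maximizer is called \emph{Smith's constellation} at SNR $s$. The lower information dimension of $P$ is
\begin{equation*}
\underline d(P)\coloneqq\liminf_{k\to\infty}\frac{H(\lfloor kU\rfloor)}{\log k}.
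\end{equation*}
It equals $0$ if $P\in\cP$ is discrete and $1$ if $P$ is absolutely continuous \cite{renyi}.

\section{Problem Statement}\label{sec:problem}
The channel is $\Y=\HH\X+\Z$, where $\X$ lies in a nonempty compact set $\cX\subset\R^n$ and $\Z$ is an independent standard Gaussian vector in $\R^m$. For a fixed matrix and an input law $\mu$, let
\begin{equation*}
J(\mu,\HH)\coloneqq I(\X;\HH\X+\Z),\qquad C(\cX,\HH)\coloneqq\max_{\mu:\,\mu(\cX)=1}J(\mu,\HH).
\end{equation*}
Unless it is said to be fixed, $\HH$ has i.i.d.\ $\mathcal N(0,1/n)$ entries. Limits in $n$ are taken with $A>0$ fixed and $m/n\to\beta\in(0,\infty)$. Limits in $A$ are taken afterwards.

The transmitter observes side information $T$, so that $\HH\to T\to\X$ is a Markov chain. The receiver knows $\HH$ and $T$. The ergodic capacity with the best $B$ nats of side information is (cf.\ \cite{cs})
\begin{equation}
C_B(\cX)\coloneqq\sup\bigl\{I(\X;\Y\,|\,\HH,T):\ \X\in\cX,\ I(T;\HH)\le B\bigr\}.
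\label{eq:CB}
\end{equation}
If $\mu_T$ is the law of $\X$ given $T$, the mutual information in \eqref{eq:CB} equals $\E[J(\mu_T,\HH)]$. The case $B=0$ is Telatar's model, and $B=\infty$ gives $\E[C(\cX,\HH)]$. For $\X\sim\mu$ independent of $\HH$, we write $\bar J(\X)=\bar J(\mu)\coloneqq\E[J(\mu,\HH)]$.

The scalar quantities in \eqref{eq:c} will be denoted by
\begin{equation*}
\psi(s)\coloneqq\frac\beta2\log\frac{\beta A^2}{\eu s}+\frac{s}{2A^2},\qquad
G_P(s)\coloneqq I_P(s)+\psi(s),\qquad R(P)\coloneqq\min_{s>0}G_P(s).
\end{equation*}
Thus $c(A,\beta)=\max_{P\in\cP}R(P)$.

\section{Capacity in the Massive MIMO Regime}\label{sec:capacity}
\subsection{Preliminaries}
We first collect known facts about the scalar channel. The function $I_P$ is real analytic on $(0,\infty)$. With $v\coloneqq\mathrm{Var}(U\,|\,\sqrt s\,U+Z)$, it satisfies \cite{gwsv}
\begin{equation}
I_P'(s)=\tfrac12\E[v]\le\frac{1}{2(1+s)},\qquad I_P''(s)=-\tfrac12\E[v^2].
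\label{eq:immse}
\end{equation}
Since $2G_P'(s)=\E[v]+A^{-2}-\beta/s$, all minimizers of $G_P$ lie in
\begin{equation*}
\mathcal S\coloneqq\left[\frac{\beta A^2}{1+A^2},\ \beta A^2\right].
\end{equation*}
For $s>0$, the map $P\mapsto I_P(s)$ is strictly concave, because differential entropy is strictly concave and Gaussian convolution is injective. The entropy power inequality (EPI) and McKellips' bound \cite{mckellips} give
\begin{equation}
\frac12\log\left(1+\frac{2s}{\pi\eu}\right)\le I_{\unif}(s)\le C_{\mathsf S}(s)\le\log\left(1+\sqrt{\frac{2s}{\pi\eu}}\right).
\label{eq:scalar}
\end{equation}

The next lemma contains two continuity estimates. The first is of the kind studied in \cite{pw}.

\begin{lem}\label{lem:lip}\emph{(Continuity)}
For jointly distributed bounded random vectors $\mathbf S,\mathbf S'\in\R^m$, independent of $\Z$,
\begin{equation}
|I(\mathbf S;\mathbf S+\Z)-I(\mathbf S';\mathbf S'+\Z)|\le\sqrt{m\,\E\|\mathbf S-\mathbf S'\|^2}.
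\label{eq:lipS}
\end{equation}
For $\mu$ supported in $\BoxA$ and fixed matrices $\HH,\HH'$,
\begin{equation}
|J(\mu,\HH)-J(\mu,\HH')|\le A\sqrt n\,\|\HH-\HH'\|_F.
\label{eq:lipH}
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $\mathbf D=\mathbf S'-\mathbf S$, and let $q_t$ be the density of $\Y_t=\mathbf S+t\mathbf D+\Z$. Then $\nabla\log q_t(\Y_t)=-\E[\Z|\Y_t]$. Boundedness permits differentiation under the integral and integration by parts, so
\begin{equation*}
\frac{\mathrm d}{\mathrm dt}h(\Y_t)=-\E\bigl[\mathbf D^T\nabla\log q_t(\Y_t)\bigr]=\E\bigl[\Z^T\E[\mathbf D|\Y_t]\bigr].
\end{equation*}
The Cauchy--Schwarz inequality gives \eqref{eq:lipS}. If $\mathbf D=(\HH'-\HH)\X$, the derivative is the Frobenius inner product of $\HH'-\HH$ with $\E[\Z\hat\X^T]$, where $\hat\X=\E[\X|\Y_t]$. The entries of $\Z$ are orthonormal in $L^2$, so Bessel's inequality yields $\|\E[\Z\hat\X^T]\|_F^2\le\E\|\hat\X\|^2\le nA^2$. This proves \eqref{eq:lipH}.
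\end{IEEEproof}

Since $\E[\HH^T\HH]$ is $m/n$ times the identity, \eqref{eq:lipS} implies
\begin{equation}
|\bar J(\X)-\bar J(\X')|\le m\sqrt{\tfrac1n\E\|\X-\X'\|^2},\qquad |I_P(s)-I_Q(s)|\le\sqrt s\,W_2(P,Q).
\label{eq:lipbar}
\end{equation}

We use the following theorem of Barbier, Krzakala, Macris, Miolane, and Zdeborov\'a \cite{bkmmz}, in the form recorded in \cite[Th.~1.1 and Rem.~1.1]{bmmk}. If the entries of $\X/A$ are i.i.d.\ with law $P\in\cP$ and second moment $\rho$, then
\begin{equation}
\lim_{n\to\infty}\frac1n\bar J(\X)=\inf_{s\ge0}\ \sup_{0\le E\le\rho}\left\{I_P(s)+\frac\beta2\log(1+A^2E)-\frac{sE}{2}\right\}.
\label{eq:replica}
\end{equation}
No assumption is made on the number of minimizers. This will matter in Section~\ref{sec:input}.

\begin{lem}\label{lem:iid}\emph{(I.I.D.\ Inputs)}
The limit in \eqref{eq:replica} equals $R(P)$, and the convergence is uniform over $P\in\cP$. Moreover, $R$ is $A\beta$-Lipschitz with respect to $W_2$.
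\end{lem}
\begin{IEEEproof}
Over $E>-A^{-2}$, the braces are maximized at $E=\beta/s-A^{-2}$, with value $G_P(s)$. This $E$ lies in $[0,\rho]$ exactly when $\beta A^2/(1+A^2\rho)\le s\le\beta A^2$. Since $0\le2I_P'\le\rho$, both $G_P$ and the supremum in \eqref{eq:replica} are nonincreasing to the left of this interval and nondecreasing to its right. Hence their infima agree. By \eqref{eq:lipbar}, $\bar J(\X)/n$ is an $(Am/n)$-Lipschitz function of $P$. The other two claims follow from this and the compactness of $\cP$.
\end{IEEEproof}

\subsection{Limited Transmitter Knowledge}
The capacity theorem holds for every input space that treats the antennas alike. This includes per-antenna alphabets and an additional constraint on $\|\x\|$.

\begin{theorem}\label{thm:main}\emph{(Exact Scaling)}
Let $\cX_n\subseteq\BoxA$ be nonempty, compact, and invariant under permutations of the coordinates. If $B_n=o(n^2)$, then
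\begin{equation*}
C_{B_n}(\cX_n)=n\max_{\x\in\cX_n}R(P_{\x})+o(n).
\end{equation*}
In particular, $C_{B_n}(\BoxA)/n\to c(A,\beta)$, and this limit is achieved by i.i.d.\ inputs that ignore the side information.
\end{theorem}
\begin{IEEEproof}
Let $\PP$ be a uniformly random permutation matrix, independent of everything else. Fix $\x\in\BoxA$, and let $\X'/A$ have i.i.d.\ entries with law $P_\x$. Couple $\PP\x$ and $\X'$ by sorting both vectors and then applying the same random permutation. The mean square distance per coordinate is
\begin{equation*}
A^2\,\E\,W_2^2(P_\x,P_{\X'})\le2A^2\,\E\,W_1(P_\x,P_{\X'})=2A^2\int_{-1}^1\E|F(u)-\hat F(u)|\dd u\le\frac{2A^2}{\sqrt n},
\end{equation*}
where $F$ and $\hat F$ are the two distribution functions. By \eqref{eq:lipbar} and Lemma~\ref{lem:iid},
\begin{equation}
\bar J(\PP\x)=nR(P_\x)+o(n)\qquad\text{uniformly in }\x\in\BoxA.
\label{eq:perm}
\end{equation}
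Since $\PP\x\in\cX_n$ whenever $\x\in\cX_n$, this proves the lower bound.

For the converse, first let $\X\in\BoxA$ be independent of $\HH$. Divide $[-A,A]$ into $K=\lceil\sqrt n\rceil$ equal cells, and obtain $\tilde\X$ by moving each entry of $\X$ to the midpoint of its cell. Then, uniformly in the law of $\X$,
\begin{align}
\bar J(\X)&\stackrel{a)}{\le}\bar J(\PP\X)\stackrel{b)}{\le}\bar J(\PP\tilde\X)+\frac{mA}{K}\notag\\
&\stackrel{c)}{\le}K\log(n+1)+n\,\E[R(P_{\tilde\X})]+o(n)\notag\\
&\stackrel{d)}{\le}n\,\E[R(P_\X)]+o(n).\label{eq:conv0}
\end{align}
Step $a)$ holds because $\bar J$ is concave in the input law and invariant under permutations. Step $b)$ is \eqref{eq:lipbar}. In $c)$ we reveal $P_{\tilde\X}$, which takes at most $(n+1)^K$ values. Given this value, $\PP\tilde\X$ is a uniform permutation of a fixed vector, so \eqref{eq:perm} applies. Step $d)$ uses the Lipschitz continuity of $R$.

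Now allow side information with $I(T;\HH)\le B$. By \eqref{eq:lipH}, for each $\mu$ the quantity $J(\mu,\HH)$ is an $A$-Lipschitz function of the standard Gaussian matrix $\sqrt n\,\HH$. Gaussian concentration \cite[Th.~5.5]{blm} gives
\begin{equation*}
\log\E\,\eu^{\lambda(J(\mu,\HH)-\bar J(\mu))}\le\lambda^2A^2/2,\qquad\lambda>0.
\end{equation*}
As in \cite{xr}, we apply the Donsker--Varadhan inequality to the joint law of $(T,\HH)$ and the product of its marginals. This yields
\begin{equation*}
\lambda\,\E\bigl[J(\mu_T,\HH)-\bar J(\mu_T)\bigr]\le B+\lambda^2A^2/2.
\end{equation*}
Optimizing over $\lambda$ and applying \eqref{eq:conv0} to each $\mu_T$, we obtain
\begin{equation}
I(\X;\Y\,|\,\HH,T)\le n\,\E[R(P_\X)]+A\sqrt{2B}+o(n).
\label{eq:conv}
\end{equation}
This proves the upper bound. For the box, the right-hand side is at most $nc(A,\beta)+o(n)$, and Lemma~\ref{lem:iid} shows that i.i.d.\ inputs attain this value.
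\end{IEEEproof}

That of the order of $n_tn_r$ feedback bits is the relevant scale for precoding was observed under a power constraint in \cite{sh}.

\subsection{The Uplink with Full Channel Knowledge}
Suppose that the transmit antennas belong to $n$ users with independent messages, and that all terminals know $\HH$. The sum capacity $C_{\mathsf{sum}}(\HH)$ is the maximum of $J(\mu,\HH)$ over product laws $\mu$ on $\BoxA$.

\begin{theorem}\label{thm:uplink}\emph{(Uplink Sum Capacity)}
$C_{\mathsf{sum}}(\HH)/n\to c(A,\beta)$ almost surely and in expectation.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:lipH}, $C_{\mathsf{sum}}$ is an $A$-Lipschitz function of $\sqrt n\,\HH$. By Gaussian concentration and the Borel--Cantelli lemma, it suffices to treat its expectation. The lower bound is Lemma~\ref{lem:iid}.

For the upper bound, fix an $\eta$-net of $(\cP,W_2)$ with $N$ elements. Replacing each user's normalized law by a nearest net point changes $J$ by at most $A\eta\sqrt{mn}\,\|\HH\|$, by \eqref{eq:lipS}. The best assignment of net points to users is a function $T$ of $\HH$ with entropy at most $n\log N$. Therefore
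\begin{equation*}
\E[C_{\mathsf{sum}}(\HH)]\le C_{n\log N}(\BoxA)+A\eta\sqrt{mn}\;\E\|\HH\|.
\end{equation*}
Since $\E\|\HH\|\le1+\sqrt{m/n}$, the claim follows from Theorem~\ref{thm:main} on letting $n\to\infty$ and then $\eta\to0$.
\end{IEEEproof}

\section{The Optimal Constellation}\label{sec:input}
\subsection{Finite Amplitude}
The function $G_P$ need not be convex, so the maximum and minimum in \eqref{eq:c} cannot always be exchanged. They can be exchanged once $s$ is allowed to be random, which leads to a scalar fading channel. Discreteness for such channels follows from Smith's method \cite{smith,chk}. We obtain a quantitative version by counting zeros, an idea used for the scalar channel in \cite{dyps}.

\begin{lem}\label{lem:smith}\emph{(Scalar Fading Channels)}
Let $\nu$ be a finitely supported law on $(0,\bar s]$. Then $\int I_P\dd\nu$ has a unique maximizer in $\cP$, which has at most $25\bar s+7$ support points.
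\end{lem}
\begin{IEEEproof}
A unique maximizer $P$ exists by compactness, continuity, and strict concavity. Let $q_s$ be the density of $U+Z/\sqrt s$ for $U\sim P$. The standard optimality condition says that
\begin{equation*}
\Xi(u)\coloneqq\int D\bigl(\mathcal N(u,1/s)\,\big\|\,q_s\bigr)\,\nu(\mathrm ds)
\end{equation*}
attains its maximum over $[-1,1]$ at every point of $\supp(P)$. We have $(\log q_s)'(y)=s(e_s(y)-y)$, where $e_s(y)\coloneqq\E[U\,|\,U+Z/\sqrt s=y]\in[-1,1]$. Hence
\begin{equation*}
\Xi'(u)=\int s\left(u-\sqrt{\frac{s}{2\pi}}\int_\R e_s(y)\,\eu^{-s(y-u)^2/2}\dd y\right)\nu(\mathrm ds).
\end{equation*}
It follows that $f\coloneqq\Xi'/\int s\,\nu(\mathrm ds)$ extends to an entire function with
\begin{equation*}
f(2)\ge1,\qquad |f(z)|\le|z|+\eu^{\bar s(\operatorname{Im}z)^2/2}.
\end{equation*}
Apply Jensen's formula on the circle $|z-2|=3\sqrt\eu$. The number of zeros of $f$ in $|z-2|\le3$ is at most
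\begin{equation*}
2\log\bigl(2+3\sqrt\eu+\eu^{9\eu\bar s/2}\bigr)\le9\eu\bar s+2\log8\le25\bar s+5.
\end{equation*}
Every support point other than $\pm1$ is such a zero.
\end{IEEEproof}

\begin{theorem}\label{thm:finite}\emph{(A Unique Finite Constellation)}
Let $A,\beta>0$.
\begin{enumerate}
\item[(i)] The function $R$ has a unique maximizer $P_A^\star$, and
\begin{equation*}
\eu^{c(A,\beta)}\le|\supp(P_A^\star)|\le25\beta A^2+7.
\end{equation*}
The set $\mathcal M_A$ of minimizers of $G_{P_A^\star}$ is finite.
\item[(ii)] If inputs in $\BoxA$ with $I(T;\HH)=o(n^2)$ achieve the rate $nc(A,\beta)-o(n)$, then $P_\X\to P_A^\star$ in probability.
\item[(iii)] We always have
\begin{equation}
c(A,\beta)\le\min_{s>0}\{C_{\mathsf S}(s)+\psi(s)\}.
\label{eq:smith}
\end{equation}
If $\beta\ge3$ or $A\le1$, then equality holds, $\mathcal M_A$ is a single point $s^\star$, and $P_A^\star$ is Smith's constellation at SNR $s^\star$.
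\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For laws $\nu$ on $\mathcal S$, the map $(Q,\nu)\mapsto\int G_Q\dd\nu$ is continuous, concave in $Q$, and affine in $\nu$. Both domains are convex and compact. By the minimax theorem there is a law $\nu_A$ on $\mathcal S$ such that
\begin{equation}
\int G_Q\dd\nu_A\le c(A,\beta)\qquad\text{for all }Q\in\cP.
\label{eq:dual}
\end{equation}
Let $P$ be any maximizer of $R$. Since $G_P\ge c(A,\beta)$ everywhere, $P$ attains equality in \eqref{eq:dual}, and $\nu_A$ is supported on the minimizers of $G_P$. There are finitely many of these, because they lie in $\mathcal S$ and $G_P$ is analytic and nonconstant. As $P$ maximizes $\int I_Q\dd\nu_A$ over $Q$, Lemma~\ref{lem:smith} gives uniqueness and the upper bound in (i). Because $\psi(\beta A^2)=0$, every $Q\in\cP$ satisfies
\begin{equation}
R(Q)\le I_Q(\beta A^2)\le\log|\supp(Q)|,
\label{eq:card}
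\end{equation}
which gives the lower bound.

In (ii), inequality \eqref{eq:conv} forces $\E[R(P_\X)]\to\max R$. The claim follows because $R$ is continuous on a compact set and has a unique maximizer.

Inequality \eqref{eq:smith} follows from $I_P\le C_{\mathsf S}$. For the rest of (iii), note that \eqref{eq:immse} gives
\begin{equation*}
2s^2G_P''(s)=\beta-\E[(sv)^2].
\end{equation*}
With $Y=\sqrt s\,U+Z$, we have $sv=\mathrm{Var}(Z|Y)\le\E[Z^2|Y]$. This inequality is strict with positive probability, since $\E[ZY]=1$ rules out $\E[Z|Y]=0$. Thus $\E[(sv)^2]<\E[Z^4]=3$. Also, $v\le1$ implies $\E[(sv)^2]\le s^2\E[v]<s\le\beta A^2$ on $\mathcal S$. Under either hypothesis, $G_P$ is therefore strictly convex on $\mathcal S$. Hence $\mathcal M_A=\{s^\star\}$ and $\nu_A$ is the point mass at $s^\star$. Then $P_A^\star$ maximizes $I_Q(s^\star)$, and $c(A,\beta)=C_{\mathsf S}(s^\star)+\psi(s^\star)$.
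\end{IEEEproof}

\subsection{High Amplitude}
The behavior of $P_A^\star$ changes at $n_r=n_t$. To describe the case $\beta<1$, define
\begin{equation*}
g_P(s)\coloneqq I_P(s)-\frac\beta2\log s,\qquad\kappa(\beta)\coloneqq\sup_{P\in\cP}\ \inf_{s>0}g_P(s).
\end{equation*}
By \eqref{eq:scalar}, $\kappa(\beta)$ is finite for $0<\beta<1$.

\begin{theorem}\label{thm:high}\emph{(Transition at $n_r=n_t$)}
Let $A\to\infty$ with $\beta$ fixed.
\begin{enumerate}
\item[(i)] If $\beta\ge1$, then $P_A^\star\to\unif$ and, with $0\log0=0$,
\begin{equation}
c(A,\beta)=\frac12\log\frac{2A^2}{\pi\eu}+\frac\beta2\log\frac\beta\eu-\frac{\beta-1}{2}\log\frac{\beta-1}{\eu}+o(1).
\label{eq:tall}
\end{equation}
\item[(ii)] If $\beta<1$, then
\begin{equation}
c(A,\beta)=\frac\beta2\log\frac{\beta A^2}{\eu}+\kappa(\beta)+o(1).
\label{eq:wide}
\end{equation}
The supremum defining $\kappa(\beta)$ is attained by a unique law $P_\infty$, and $P_A^\star\to P_\infty$. The function $g_{P_\infty}$ attains its minimum on an unbounded set, and
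\begin{equation*}
\underline d(P_\infty)=\beta.
\end{equation*}
In particular, $P_\infty$ is neither discrete nor absolutely continuous. Moreover, $|\mathcal M_A|\to\infty$, and \eqref{eq:smith} is strict for all large $A$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Put $\ell(s)=\frac12\log\frac{2s}{\pi\eu}$ and $s_A=(\beta-1)A^2+A$. A direct calculation shows that $L_A\coloneqq\inf_s\{\ell(s)+\psi(s)\}$ is the explicit expression in \eqref{eq:tall}, and that $\ell(s_A)+\psi(s_A)=L_A+o(1)$. Since $s_A\to\infty$, \eqref{eq:scalar} gives
\begin{equation}
L_A\le c(A,\beta)\le I_{P_A^\star}(s_A)+\psi(s_A)\le\log\bigl(1+\eu^{\ell(s_A)}\bigr)+\psi(s_A)=L_A+o(1).
\label{eq:chain}
\end{equation}
This proves \eqref{eq:tall} and shows that $I_{P_A^\star}(s_A)-\ell(s_A)\to0$.

By \eqref{eq:immse}, $I_P-\ell$ is nonincreasing for every $P$. So any limit point $P$ of $P_A^\star$ satisfies $I_P(s)\ge\ell(s)$ for every $s$. Equivalently, $h(U+Z/\sqrt s)\ge\log2$ for $U\sim P$. Entropy is upper semicontinuous under weak convergence with convergent second moments, so $h(U)\ge\log2$. Hence $P=\unif$.

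(ii) Write $\kappa=\kappa(\beta)$ and
\begin{equation*}
\kappa_A\coloneqq c(A,\beta)-\frac\beta2\log\frac{\beta A^2}{\eu}=\max_{P\in\cP}\min_{s>0}\left\{g_P(s)+\frac{s}{2A^2}\right\}.
\end{equation*}

\emph{Step 1: convergence of the value.} The numbers $\kappa_A$ are nonincreasing in $A$ and are at least $\kappa$. Let $P$ be a limit point of $P_A^\star$. Passing to the limit in $g_{P_A^\star}(s)+s/(2A^2)\ge\kappa_A$ at each fixed $s$ gives $\inf_sg_P(s)\ge\lim_A\kappa_A\ge\kappa$. Therefore $\kappa_A\to\kappa$, which is \eqref{eq:wide}, and every limit point attains $\kappa$.

\emph{Step 2: a limiting dual law.} For each $A$, choose \emph{any} law $\nu_A$ on $\mathcal S$ satisfying \eqref{eq:dual}. Then $\int g_Q\dd\nu_A\le\kappa_A$ for all $Q\in\cP$. If $Q$ has a bounded density, the EPI gives $I_Q(s)\ge\frac12\log(1+a_Qs)$ for some $a_Q>0$. As $0<\beta<1$, it follows that
\begin{equation}
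g_Q(s)\to\infty\quad\text{both as }s\to0\text{ and as }s\to\infty.
\label{eq:coercive}
\end{equation}
Taking $Q=\unif$ shows that the laws $\nu_A$, $A\ge1$, are tight on $(0,\infty)$. Let $\nu$ be any limit point as $A\to\infty$. By the portmanteau theorem,
\begin{equation}
\int g_Q\dd\nu\le\kappa\qquad\text{whenever }g_Q\text{ is bounded below}.
\label{eq:duallim}
\end{equation}
In particular, if $P$ attains $\kappa$, then $g_P=\kappa$ on $\supp(\nu)$.

\emph{Step 3: uniqueness.} Suppose that two different laws attain $\kappa$. By strict concavity their average $Q$ satisfies $g_Q(s)>\kappa$ for every $s$, which contradicts \eqref{eq:duallim}. So the maximizer $P_\infty$ is unique, and Step~1 gives $P_A^\star\to P_\infty$.

\emph{Step 4: $\nu$ has infinite support.} Suppose that its support is finite. Then $\int g_Q\dd\nu$ is continuous in $Q$. By \eqref{eq:coercive}, inequality \eqref{eq:duallim} holds for all laws with a bounded density. These are dense in $\cP$, so it holds for every $Q\in\cP$. Thus $P_\infty$ maximizes $\int I_Q\dd\nu$, and it has finite support by Lemma~\ref{lem:smith}. But then $I_{P_\infty}$ is bounded and $g_{P_\infty}(s)\to-\infty$ as $s\to\infty$. This contradicts $g_{P_\infty}\ge\kappa$.

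\emph{Step 5: the dimension.} The set $\{g_{P_\infty}=\kappa\}$ contains $\supp(\nu)$ and is therefore infinite. It has no accumulation point in $[0,\infty)$, because $g_{P_\infty}$ is analytic on $(0,\infty)$ and diverges at $0$. So it is unbounded. Together with $g_{P_\infty}\ge\kappa$, this yields
\begin{equation}
\liminf_{s\to\infty}\frac{I_{P_\infty}(s)}{\frac12\log s}=\beta.
\label{eq:dim}
\end{equation}
The left-hand side is known to equal $\underline d(P_\infty)$ \cite{gs}, for the following reason. With $Y=kU+Z$,
\begin{equation*}
I_P(k^2)-H(\lfloor kU\rfloor)=I\bigl(U;Y\,\big|\,\lfloor kU\rfloor\bigr)-H\bigl(\lfloor kU\rfloor\,\big|\,Y\bigr).
\end{equation*}
The first term is at most $\frac12\log2$. The second is bounded uniformly in $k$, since the integer $\lfloor Y\rfloor-\lfloor kU\rfloor$ has a bounded second moment. Monotonicity of $I_P$ handles the values of $s$ between consecutive squares.

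\emph{Step 6: consequences at finite $A$.} A weak limit of laws with at most $k$ atoms has at most $k$ atoms. Tightness and Step~4 therefore imply $|\supp(\nu_A)|\to\infty$. Since $\supp(\nu_A)\subseteq\mathcal M_A$, we get $|\mathcal M_A|\to\infty$. Finally, suppose that equality holds in \eqref{eq:smith}, with the minimum attained at $s_0$. Then $G_Q(s_0)\le c(A,\beta)$ for all $Q$, so $s_0\in\mathcal M_A$ and the point mass at $s_0$ is a valid choice of $\nu_A$. This cannot happen for arbitrarily large $A$.
\end{IEEEproof}

\begin{remark}
Information dimension is the threshold for stable recovery in compressed sensing \cite{wv}, so the inequality $\underline d(P_\infty)\ge\beta$ is to be expected. The content of (ii) is that the optimizer sits exactly on this threshold. Any finite collection of SNRs favors a discrete input, whereas no discrete input can sustain the rate as the SNR grows.
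\end{remark}

For diagonal channels, \cite{dgsp} approaches the capacity with pulse-amplitude modulation (PAM) whose size is linear in $A$. When $n_t>n_r$, far fewer levels suffice, and the fine structure of $P_\infty$ need not be reproduced.

\begin{prop}\label{prop:pam}\emph{(Number of Levels)}
Let $\beta<1$ and $\varepsilon>0$. There are $M,M'>0$ such that the following holds for all large $A$. Some law $P$ on $\lceil MA^\beta\rceil$ equally spaced points satisfies $R(P)\ge c(A,\beta)-\varepsilon$, and every $P\in\cP$ satisfying this inequality has at least $M'A^\beta$ support points.
\end{prop}
\begin{IEEEproof}
The second claim follows from \eqref{eq:card} and \eqref{eq:wide}. For the first, let $Q$ be the law of $(1-\eta)U+\eta U'$, with $U\sim P_\infty$ and $U'\sim\unif$ independent. It has a bounded density. Conditioning on $U'$ gives $I_Q(s)\ge I_{P_\infty}((1-\eta)^2s)$, so $g_Q\ge\kappa-\varepsilon/4$ for small $\eta$. By \eqref{eq:coercive}, there is $s_1$ such that $g_Q\ge\kappa+1$ on $[s_1,\infty)$.

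Round $Q$ to the midpoints of $N=\lceil MA^\beta\rceil$ equal cells, and call the result $P$. By \eqref{eq:lipbar}, $I_P(s)\ge I_Q(s)-\sqrt s/N$. For large $A$ this gives $g_P\ge\kappa-\varepsilon/2$ on $(0,N^2]$. For $N^2\le s\le\beta A^2$,
\begin{equation*}
I_P(s)\ge I_Q(N^2)-1\ge\log N+\tfrac12\log a_Q-1\ge\tfrac\beta2\log s+\kappa,
\end{equation*}
provided that $M$ is large enough. Thus $g_P\ge\kappa-\varepsilon/2$ on $\mathcal S$, and \eqref{eq:wide} completes the proof.
\end{IEEEproof}

\section{Full Transmitter Knowledge}\label{sec:full}
\subsection{An Upper Bound for Convex Input Spaces}
Let $V_k(\mathcal K)$ be the $k$-th intrinsic volume of a compact convex set $\mathcal K$. For a polytope,
\begin{equation}
V_k(\mathcal K)=\sum_{F:\,\dim F=k}\mathrm{Vol}_k(F)\,\gamma(F).
\label{eq:intrinsic}
\end{equation}
The sum runs over the faces of $\mathcal K$, and $\gamma(F)$ is the standard Gaussian measure of the normal cone $N_F$ within the orthogonal complement of $F$ \cite[Ch.~4]{schneider}.

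Intrinsic volumes enter the sphere packing bounds of \cite{ja,favano}. Mourtada's formula for the minimax regret \cite{mourtada} implies the bound below with $2\pi$ in place of $2\pi\eu$. The factor $\eu$ makes it tight at high amplitude. For an interval it is McKellips' bound, and when $\HH\cX$ is a box it is the second duality bound of \cite[Th.~2]{dgsp}. The proof combines McKellips' choice of output density with the face-dimension form of Stein's identity used in shape-restricted regression \cite{mw}.

\begin{theorem}\label{thm:wills}\emph{(McKellips' Bound for Convex Sets)}
For every fixed matrix $\HH$ and every nonempty compact convex $\cX$,
\begin{equation*}
C(\cX,\HH)\le\log\sum_{k=0}^m\frac{V_k(\HH\cX)}{(2\pi\eu)^{k/2}}.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Intrinsic volumes are continuous, so by approximation from outside we may assume that $\mathcal K=\HH\cX$ is a polytope. Call the sum $\Sigma$, and let $\mathbf p(\y)$ be the point of $\mathcal K$ nearest to $\y$. The sets $\mathrm{relint}(F)+N_F$ partition $\R^m$. On each of them $\mathbf p$ is the orthogonal projection onto the affine hull of $F$, so $\operatorname{div}\mathbf p=\dim F$ almost everywhere there. Integrating over these sets and using \eqref{eq:intrinsic} shows that
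\begin{equation*}
q(\y)\coloneqq\frac{1}{\Sigma\,(2\pi)^{m/2}}\exp\left(-\frac{\|\y-\mathbf p(\y)\|^2+\operatorname{div}\mathbf p(\y)}{2}\right)
\end{equation*}
is a probability density. For $\mathbf u\in\mathcal K$ and $\Y=\mathbf u+\Z$,
\begin{align*}
\E\|\Y-\mathbf p(\Y)\|^2&\stackrel{a)}{\le}\E\bigl[\Z^T(\Y-\mathbf p(\Y))\bigr]\stackrel{b)}{=}m-\E[\operatorname{div}\mathbf p(\Y)].
\end{align*}
Step $a)$ is the projection inequality $(\mathbf p(\Y)-\mathbf u)^T(\Y-\mathbf p(\Y))\ge0$. Step $b)$ is Gaussian integration by parts for the Lipschitz map $\mathbf p$. Consequently, the law $P_\Y$ of $\Y$ satisfies
\begin{equation*}
D(P_\Y\|q)=\log\Sigma+\tfrac12\E\bigl[\|\Y-\mathbf p(\Y)\|^2+\operatorname{div}\mathbf p(\Y)\bigr]-\tfrac m2\le\log\Sigma.
\end{equation*}
Averaging over the input, with $q_\mu$ denoting the output density, gives $J(\mu,\HH)\le\log\Sigma-D(q_\mu\|q)$.
\end{IEEEproof}

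For an interval of positive length, $q$ has jumps while $q_\mu$ is continuous. Hence the last inequality in \eqref{eq:scalar} is strict for every $s>0$.

\subsection{Gap to the Capacity with Limited Knowledge}
Replace the mutual information in \eqref{eq:c} by McKellips' bound, and call the result
\begin{equation*}
\bar c(A,\beta)\coloneqq\min_{s>0}\left\{\log\left(1+\sqrt{\frac{2s}{\pi\eu}}\right)+\psi(s)\right\}.
\end{equation*}
Let $c^-_{\mathsf{full}}$ and $c^+_{\mathsf{full}}$ be the lower and upper limits of $\E[C(\BoxA,\HH)]/n$, and let $h_b$ be the binary entropy function. The high-amplitude lower bound below uses the volume of $\HH\,\BoxA$, as in \cite{lmww}.

\begin{theorem}\label{thm:full}\emph{(The Value of Full Knowledge)}
For all $A,\beta>0$,
\begin{equation}
c(A,\beta)\le c^-_{\mathsf{full}}\le c^+_{\mathsf{full}}\le\bar c(A,\beta)\le c(A,\beta)+\tfrac12\log2.
\label{eq:sandwich}
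\end{equation}
As $A\to\infty$, we have $c^\pm_{\mathsf{full}}=\bar c(A,\beta)+o(1)$. The gain $c^\pm_{\mathsf{full}}-c(A,\beta)$ tends to $0$ if $\beta\ge1$. If $\beta<1$, it tends to
\begin{equation*}
h_b(\beta)+\frac\beta2\log\frac{2}{\pi\eu}-\kappa(\beta)>0.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
The first inequality in \eqref{eq:sandwich} follows from Theorem~\ref{thm:main}. The last follows from \eqref{eq:scalar} and $(1+u)^2\le2(1+u^2)$. For the third, let $\HH_S$ consist of the columns indexed by $S$. The set $\HH\,\BoxA$ is a zonotope, so \cite[Sec.~5.3]{schneider}
\begin{equation}
V_k(\HH\,\BoxA)=(2A)^k\sum_{|S|=k}\det(\HH_S^T\HH_S)^{1/2}.
\label{eq:zono}
\end{equation}
For $|S|=k\le m$, the variable $n^k\det(\HH_S^T\HH_S)$ is a product of independent chi-square variables with $m,\dots,m-k+1$ degrees of freedom. For $s>0$ and $t=ns/A^2$, it follows that
\begin{equation*}
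A^{2k}\,\E\det(\HH_S^T\HH_S)=s^k\,\frac{m!}{t^m}\,\frac{t^{m-k}}{(m-k)!}\le s^k\,\frac{m!\,\eu^t}{t^m}.
\end{equation*}
Theorem~\ref{thm:wills}, Jensen's inequality, and the binomial theorem now give
\begin{equation*}
\E[C(\BoxA,\HH)]\le n\log\left(1+\sqrt{\frac{2s}{\pi\eu}}\right)+\frac12\log\frac{m!\,\eu^t}{t^m}.
\end{equation*}
By Stirling's formula the last term is $n\psi(s)+o(n)$. This proves \eqref{eq:sandwich}.

For $\beta\ge1$, \eqref{eq:chain} shows that $\bar c(A,\beta)-c(A,\beta)\to0$, which proves the remaining claims.

Let $\beta<1$, and put $\bar\kappa=h_b(\beta)+\frac\beta2\log\frac{2}{\pi\eu}$. An input for which $\HH\X$ is uniform on $\HH\,\BoxA$ achieves at least $\log V_m(\HH\,\BoxA)-\frac m2\log(2\pi\eu)$. Apply the inequality of arithmetic and geometric means to \eqref{eq:zono} with $k=m$, and use $\E\log\chi_j^2=\log j+O(1/j)$. This gives
\begin{equation*}
\E[C(\BoxA,\HH)]\ge\log\binom nm+\frac m2\log\frac{2A^2}{\pi\eu}+\frac m2\log\frac{m}{\eu n}-O(\log m).
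\end{equation*}
Hence $c^-_{\mathsf{full}}\ge\frac\beta2\log(\beta A^2/\eu)+\bar\kappa$. Now choose $s_0$ with $\sqrt{2s_0/(\pi\eu)}=\beta/(1-\beta)$. Then
\begin{equation*}
\log\left(1+\sqrt{\frac{2s_0}{\pi\eu}}\right)-\frac\beta2\log s_0=\bar\kappa,
\end{equation*}
so $\bar c(A,\beta)\le\frac\beta2\log(\beta A^2/\eu)+\bar\kappa+s_0/(2A^2)$. The two bounds meet as $A\to\infty$, and by \eqref{eq:wide} the gain tends to $\bar\kappa-\kappa(\beta)$. It is positive because McKellips' bound is strict:
\begin{equation*}
\kappa(\beta)\le C_{\mathsf S}(s_0)-\frac\beta2\log s_0<\bar\kappa.
\end{equation*}
\end{IEEEproof}

\begin{remark}
The condition $B_n=o(n^2)$ in Theorem~\ref{thm:main} cannot be relaxed to $B_n=O(n^2)$. Let $T=\HH+\eta\HH'$, where $\HH'$ is an independent copy of $\HH$. Then $I(T;\HH)=\frac{mn}{2}\log(1+\eta^{-2})$. By \eqref{eq:lipH}, an input that is optimal for the matrix $T$ achieves at least $\E[C(\BoxA,\HH)]-2A\eta\sqrt{mn}$. For $\beta<1$, large $A$, and then small $\eta$, Theorem~\ref{thm:full} shows that this exceeds $nc(A,\beta)$ by a positive multiple of $n$.
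\end{remark}

\section{Conclusion}\label{sec:conclusion}
For real i.i.d.\ Rayleigh fading with a common amplitude constraint, formula \eqref{eq:c} gives the exact capacity scaling when the transmitter has subquadratic channel information, and also when the transmit antennas have full information but do not cooperate. A unique finite constellation attains it. With more transmit than receive antennas, the high-amplitude limit of that constellation has lower information dimension equal to the antenna ratio.

Two questions remain open. The first is the exact scaling at finite amplitude for cooperating antennas with full channel knowledge, for which we have only \eqref{eq:sandwich}. The second is the finer structure of $P_\infty$: we do not know whether its upper information dimension also equals $\beta$, or whether it has an absolutely continuous part.

\end{document}
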